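\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\epsilon}
\def\e{\mathrm{e}}
\def\dif{\mathrm{d}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mQ{\mathbb{Q}}
\def\mR{\mathbb{R}}
\def\mN{\mathbb{N}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\bc{\mathbf{c}}
\def\1{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[A sharp threshold for particle approximations of transport maps]
{Particle Approximations of Stochastic Transport Maps: A Sharp Threshold and a Boltzmann--Grad Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the SDE that transports one distribution to another along Brownian bridges of noise intensity $\eps$, when the expectations in its drift are replaced by averages over $n$ source--target pairs formed from independent samples. The dimension $d\geq2$ is fixed and each sample belongs to $o(n)$ pairs. Both densities are bounded, continuous and positive with finite second moments, and the source density is $C^1$ with a gradient of at most linear growth. We identify all limits as $n\to\infty$ and $\eps\to0$ at arbitrary relative speeds. The solution converges to the deterministic flow matching map, up to the terminal time, if and only if $n\eps^{(d-1)/2}\to\infty$. When this quantity has a finite limit, the solution converges to an explicit linear Boltzmann process with a Gaussian internal variable. The drift itself is consistent if and only if $n\eps^{d/2}\to\infty$. Between the two thresholds, the drift reproduces the velocities of individual training pairs and nevertheless generates the correct transport map. The proof includes a law of large numbers for a tracer carried by an ideal gas of any density.
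\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Transport Maps from Independent Pairs}
Let $\xi\sim\mu$ and $\eta\sim\nu$ be independent random vectors in $\mR^d$ with densities $\rho_0$ and $\rho_1$. A particle that moves from $\xi$ to $\eta$ at constant speed has, at time $t\in[0,1]$, the position--velocity density
\[
f_t(x,v):=\rho_0(x-tv)\,\rho_1(x+(1-t)v).
\]
Its mean velocity at the point $x$ is, for $t<1$,
\begin{equation}\label{b}
b_t(x):=\frac{\int v f_t(x,v)\dif v}{\int f_t(x,v)\dif v}
=\frac{\mE[(\eta-x)\rho_0((x-t\eta)/(1-t))]}{(1-t)\,\mE\rho_0((x-t\eta)/(1-t))}.
\end{equation}
The flow of the ODE
\begin{equation}\label{ODE}
\partial_tT_t(x)=b_t(T_t(x)),\qquad T_0(x)=x,
\end{equation}
carries $\mu$ to $\nu$. The map $T_1$ is the transport map of flow matching and rectified flow \cite{LGL23,LCB23,ABV25}. If the segments are replaced by Brownian bridges of noise intensity $\eps$, the same averaging produces an SDE with initial law $\mu$ and terminal law $\nu$ \cite{Pe23,SDCD23}. Zhang \cite{Zh25} calls its solution map a \emph{stochastic transport map}. He writes its drift as a ratio of two expectations and proposes to compute them by Monte Carlo averages.

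\subsection{Particle Approximations}
Let $\xi_1,\xi_2,\dots\sim\mu$ and $\eta_1,\eta_2,\dots\sim\nu$ be independent. We call them the \emph{data}. Let $\cE_n\subset\mN^2$ be a deterministic set of $n$ pairs. The two main examples are the diagonal $\{(i,i):i\leq n\}$ and the set $\{1,\dots,N\}^2$ of all $n=N^2$ pairs. For $c=(i,j)\in\cE_n$ we put
\[
\xi_c:=\xi_i,\quad\eta_c:=\eta_j,\quad v_c:=\eta_c-\xi_c,\quad \ell_c(t):=\xi_c+tv_c,\quad r_t:=\sqrt{\eps t(1-t)}.
\]
With $\phi$ the standard Gaussian density, the particle drift is
\begin{equation}\label{bn}
b^n_t(x):=\frac{\sum_{c\in\cE_n}(\eta_c-x)\,\phi((x-\ell_c(t))/r_t)}{(1-t)\sum_{c\in\cE_n}\phi((x-\ell_c(t))/r_t)},\qquad t\in(0,1).
\end{equation}
It is also the exact minimizer of the empirical bridge matching loss. We study
\begin{equation}\label{SDE}
\dif X^n_t=b^n_t(X^n_t)\dif t+\sqrt\eps\,\dif W_t,\qquad X_0^n\sim\frac1n\sum_{c\in\cE_n}\delta_{\xi_c}.
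\end{equation}
The other schedules $\beta_t=1-\sigma_t$ of \cite[Section 3.2]{Zh25} give deterministic time changes of this equation.

\smallskip\noindent{\sf The Question.}
The endpoint $X^n_1$ is always a target sample. What matters for transport is which sample is assigned to which starting point. For $d\geq2$, the lines $\ell_c$ almost surely do not meet at times in $(0,1)$. If $\eps$ is very small, a solution therefore follows a single training pair, and its two endpoints are independent samples. How large must $n$ be, in terms of $\eps$, for \eqref{SDE} to produce the map $T_1$?

\smallskip\noindent{\sf Two Parameters.}
Think of each pair as a tube of radius $\sqrt\eps$ in space-time, and set
\[
\kappa_n:=n\eps^{d/2},\qquad\lambda_n:=n\eps^{(d-1)/2}.
\]
About $\kappa_n$ tubes cover a typical point, and about $\lambda_n$ tubes cross a given tube. The Monte Carlo averages in \eqref{bn} have about $\kappa_n$ significant terms, which suggests the condition $\kappa_n\to\infty$. We show that the transport map is governed by $\lambda_n$ instead.

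\subsection{Main Results}
Throughout the paper, $d\geq2$ is fixed, $n\to\infty$ along some sequence of integers, and $\eps=\eps_n\in(0,1]$ tends to $0$. We make the following assumptions.
\begin{enumerate}
\item[{\bf(H1)}] The densities $\rho_0,\rho_1$ are continuous, $0<\rho_0,\rho_1\leq K$, and $\mE|\xi|^2+\mE|\eta|^2<\infty$. Moreover $\rho_0\in C^1$ and $|\nabla\rho_0(x)|\leq K(1+|x|)$.
\item[{\bf(H2)}] Each sample belongs to at most $D_n$ pairs of $\cE_n$, where $D_n=o(n)$.
\end{enumerate}
Under {\bf(H1)}, the field $b$ is continuous and locally Lipschitz in $x$ on $[0,1)\times\mR^d$. For $\mu$-a.e.\ $x$, the unique solution of \eqref{ODE} extends continuously to $[0,1]$, and $T_1(\xi)\sim\nu$; see \cite[Theorem 1.1]{Zh25} and \cite[Proposition 8.1.8]{AGS05}. The symbols $\mP$ and $\mE$ include the average over the data.

\begin{theorem}[Sharp threshold]\label{Th1}
Under {\bf(H1)} and {\bf(H2)}, the following are equivalent:
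\begin{enumerate}[(a)]
\item $n\eps^{(d-1)/2}\to\infty$.
\item $\mE\sup_{t\in[0,1]}|X^n_t-T_t(X^n_0)|\to0$.
\item The law of $(X^n_0,X^n_1)$ converges to a measure carried by the graph of a measurable map.
\end{enumerate}
\end{theorem}

To describe the other limits we need a collision rule. Let $\Psi(\zeta):=\int_\zeta^\infty\phi$ be the one-dimensional Gaussian tail. A particle has a velocity $v$ and an internal variable $z\in\mR^d$, which is its position inside its tube. An \emph{encounter} consists of a velocity $w\neq v$ and an impact parameter $q\perp w-v$. Write
\[
e:=\frac{w-v}{|w-v|},\qquad z=z_\perp+\zeta e\ \text{ with }z_\perp\perp e,\qquad\alpha:=\e^{\langle z,q\rangle-|q|^2/2}.
\]
The encounter changes $(v,z)$ into
\begin{equation}\label{rule}
(v',z'):=
\begin{cases}
\big(v,\ z_\perp+\Psi^{-1}(\Psi(\zeta)-\alpha)\,e\big)&\text{if }\alpha<\Psi(\zeta)\quad\text{(a \emph{deflection})},\\[2pt]
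\big(w,\ z_\perp-q+\Psi^{-1}(\Psi(\zeta)/\alpha)\,e\big)&\text{if }\alpha>\Psi(\zeta)\quad\text{(a \emph{switch})}.
\end{cases}
\end{equation}
The \emph{kinetic process} with parameter $\lambda\in[0,\infty)$ is the Markov process $(X_t,V_t,Z_t)_{t\in(0,1)}$ with marginal densities $f_t(x,v)\phi(z)$ and the following dynamics. Its continuous motion is
\begin{equation}\label{OU}
\dif X_t=V_t\dif t,\qquad\dif Z_t=-\frac{Z_t\dif t}{2t(1-t)}+\frac{\dif W_t}{\sqrt{t(1-t)}},
\end{equation}
and it undergoes encounters at the rate
\begin{equation}\label{rate}
\lambda\,(t(1-t))^{(d-1)/2}\,|w-V_t|\,f_t(X_t,w)\,\dif w\,\dif q,
\end{equation}
where $\dif q$ is Lebesgue measure on $(w-V_t)^\perp$. The dynamics is constructed in Section \ref{Sec3}.

\begin{theorem}[Boltzmann--Grad limit]\label{Th2}
Assume {\bf(H1)}, {\bf(H2)} and $n\eps^{(d-1)/2}\to\lambda\in[0,\infty)$.
\begin{enumerate}[(i)]
\item The kinetic process exists. Its expected number of switches is
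\begin{equation}\label{count}
\lambda\int_{\mR^{d-1}}2\Psi(|q|/2)\dif q\int_0^1(t(1-t))^{\frac{d-1}2}\iiint|v-w|f_t(x,v)f_t(x,w)\,\dif v\dif w\dif x\,\dif t<\infty,
\end{equation}
so $X$ extends to a broken line on $[0,1]$.
\item For every bounded continuous function $F$ on $C([0,1];\mR^d)$,
\[
\mE[F(X^n)\mid\text{data}]\to\mE F(X)\quad\text{in }L^2.
\]
\item The law of $(X_0,X_1)$ is a coupling of $\mu$ and $\nu$ with a density on $\mR^{2d}$. For $\lambda=0$ it is $\mu\otimes\nu$.
\end{enumerate}
\end{theorem}

The drift has a different threshold.

\begin{theorem}\label{Th3}
Assume {\bf(H1)} and {\bf(H2)}, and fix $t\in(0,1)$. Then $b^n_t(X^n_t)-b_t(X^n_t)\to0$ in probability if and only if $n\eps^{d/2}\to\infty$. If $n\eps^{d/2}\to0$, then $(X^n_t,b^n_t(X^n_t))$ converges in law to $((1-t)\xi+t\eta,\ \eta-\xi)$.
\end{theorem}

The three theorems give the following picture.
\begin{center}
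\begin{tabular}{lll}
\toprule
Regime&Drift at $X^n_t$&Limit of the paths\\
\midrule
$\lambda_n\to0$&velocity of one pair&segments with independent ends\\
$\lambda_n\to\lambda\in(0,\infty)$&velocity of one pair&kinetic process\\
$\lambda_n\to\infty$, $\kappa_n\to0$&velocity of one pair&the flow $T$\\
$\kappa_n\to\kappa\in(0,\infty)$&random average of velocities&the flow $T$\\
$\kappa_n\to\infty$&$b_t$&the flow $T$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
If all $N^2$ pairs of two samples of size $N$ are used, condition (a) reads $N\gg\eps^{-(d-1)/4}$, or $\sqrt\eps\gg N^{-2/(d-1)}$. The tubes may thus be much thinner than the spacing $N^{-1/d}$ of the samples. In the range $\eps^{-(d-1)/2}\ll n\ll\eps^{-d/2}$, the drift has an error of order one at every fixed time and the map is still correct. In that range the averaging takes place along the trajectory, which changes tubes many times.
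\end{remark}

\begin{remark}
The theorems concern a fixed dimension and give no rates of convergence. Positivity of both densities is used in the ergodic arguments of Sections \ref{Sec44} and \ref{Sec5}. Compactly supported and singular distributions are not treated.
\end{remark}

\subsection{Related Results and Our Contributions}
The particle estimates of \cite[Section 4.1]{Zh25} concern a Gaussian source, which is integrated exactly, and a bounded target. They have the Monte Carlo rate at each time $t<1$, with constants that are exponentially large in $1/(\eps(1-t))$. A regularized sample-based drift is analyzed up to the terminal time in \cite{TF26}. Estimators of the map $T_1$ from two samples are studied by Mena, Kuchibhotla and Wasserman \cite{MKW25}. These analyses pass through the estimation error of the drift.

On the negative side, Reu, Dromigny, Bronstein and Vargas \cite{RDBV25} show that noiseless interpolation of finitely many pairs allows a velocity field to memorize the pairing, and they observe that a little noise restores generalization. The collapse of empirical scores onto single samples is analyzed in \cite{BBDM24}, and high-dimensional limitations of couplings built from closed-form fields in \cite{HBL26}. We know of no earlier result that locates the transition between memorizing the pairs and recovering the map.

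Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition on $(n,\eps)$ for recovery of the transport map on the closed time interval. The condition is strictly weaker than consistency of the drift.
\item We identify the critical regime as a Boltzmann--Grad limit and compute its collision rule. The limit holds conditionally on the data, and the pairs may share samples.
\item We prove that a tracer carried by the Gaussian-smoothed velocity field of an ideal gas moves with the mean velocity of the gas (Theorem \ref{Thgas}). This holds at every density, provided the velocity density is positive and has a second moment.
\end{itemize}

Several tools are borrowed. Expanding over collision histories and concluding by conservation of mass is Gallavotti's method for the Lorentz gas \cite{Ga72}; see also \cite{Sp78,BBS83}. Rule \eqref{rule} comes from the preservation of order on a line, as in Harris' collision model \cite{Ha65}. Poisson limits for sparse arrays of pairs go back to \cite{SB78}. Stationarity of the environment seen from a tracer is classical; see \cite{Zi01}. The comparison of past and future averages in Section \ref{Sec5} is a form of Hopf's argument \cite{Ho39}. We connect the past of one trajectory to the future of another by inserting one very fast particle into the gas.

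\subsection{Organization of this Paper}
Section \ref{Sec2} contains the marginal laws and the basic moment estimates. In Section \ref{Sec3} we solve the problem of two crossing tubes and construct the limit dynamics. In Section \ref{Sec4} we prove Theorem \ref{Th2} and a local law of large numbers for $\kappa_n\to0$. Section \ref{Sec5} treats $\kappa_n\to\kappa\in(0,\infty)$. Theorems \ref{Th1} and \ref{Th3} are proved in Section \ref{Sec6}. The Appendix collects two facts about Poisson processes.

\subsection{Notations}
\begin{itemize}
\item $\phi$ is the standard Gaussian density of $\mR^d$, or of $\mR$ when its argument is a scalar. That of a hyperplane is $\phi_{d-1}$.
\item We identify a pair $c$ with the line $\ell_c$. Two pairs are \emph{disjoint} if they share no sample.
\item Constants $C$ do not depend on $n$. They may depend on fixed compact sets and on the quantities on which we have conditioned. Dependence on the cutoff parameters $A,R,L$ is shown by subscripts.
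\end{itemize}

\section{Marginal Laws and Moment Estimates}\label{Sec2}

In this section we record the marginal laws of \eqref{SDE} and estimate the influence of distant lines.

\begin{lemma}\label{Le21}
Given the data, \eqref{SDE} has a unique strong solution on $[0,1)$, and $X^n_t$ has the law $n^{-1}\sum_cN(\ell_c(t),r_t^2\mathbb I_d)$. Moreover,
\begin{equation}\label{L2}
\mE|b^n_t(X^n_t)|^2\leq\mE|\eta-\xi|^2+d\eps t/(1-t).
\end{equation}
The paths extend continuously to $[0,1]$, their laws are tight in $C([0,1];\mR^d)$, and $\sup_t|X^n_t|$ is bounded in $L^2$.
\end{lemma}

\begin{proof}
On compact subsets of $[0,1)$, the equation for $X^n_t/(1-t)$ has a bounded measurable drift and nondegenerate additive noise. It is strongly well posed by \cite{Ve81}. The law $N(\ell_c(t),r_t^2\mathbb I_d)$ is the marginal of the Brownian bridge with drift $(\eta_c-x)/(1-t)$. Averaging the Fokker--Planck equations of these bridges gives the Fokker--Planck equation of \eqref{SDE}. By the superposition principle \cite[Theorem 2.5]{Tr16}, the mixture is the marginal law of a weak solution, and hence of the solution.

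At $x=\ell_c(t)+r_tz$ the bridge drift equals $v_c-r_tz/(1-t)$, so \eqref{L2} follows from Jensen's inequality. It implies that $\int_0^1\|b_t^n(X^n_t)\|_{L^2}\dif t$ and $\mE\int_0^1|b^n_t(X^n_t)|^{3/2}\dif t$ are bounded. Since $X_0^n\sim\mu$ under $\mP$, the other assertions follow.
\end{proof}

To study the solution after a given time $t$, we may therefore assume that
\begin{equation}\label{root}
X^n_t=\ell_a(t)+r_tZ,\qquad a\text{ uniform in }\cE_n,\quad Z\sim N(0,\mathbb I_d),
\end{equation}
where $a$, $Z$, the data and the future increments of $W$ are independent. We call $a$ the \emph{root}.

We shall often condition on the endpoints of a bounded number of pairs. These samples are then called \emph{frozen}. Their values may depend on $n$ but stay in a bounded set. A line is \emph{free}, \emph{half-free} or \emph{frozen} if none, one or both of its endpoints are frozen. By {\bf(H2)} there are $n-o(n)$ free lines, $o(n)$ half-free lines and a bounded number of frozen lines. For $R\geq1$ put
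\[
z_c=z_c(t,x):=\frac{\ell_c(t)-x}{r_t},\qquad g^R_c(t,x):=(R+|\eta_c|)\,\e^{-|z_c|^2/4}.
\]

\begin{lemma}\label{Le22}
The following hold uniformly for $(t,x)$ in compact subsets of $(0,1)\times\mR^d$.
\begin{enumerate}[(i)]
\item If $c$ is free or half-free, then $\mE g^1_c\leq C\eps^{d/2}$.
\item If $c$ is free and $v\in\mR^d$, then
\[
\mE\big[g_c^R;\ |z_c|>R\text{ or }|v_c|>R\text{ or }|v_c-v|<1/R\big]\leq C\eps^{d/2}/R.
\]
\item Let $\cF\subset\cE_n$. Suppose that $|\eta_c|\leq AR$ for all $c\notin\cF$ and $|z_c|\leq A$ for some $c\notin\cF$. Then deleting $\cF$ from both sums in \eqref{bn} changes $b^n_t$ on the ball $B(x,Ar_t)$ by at most $C_A\sum_{c\in\cF}g^R_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given one endpoint of $c$, and with the other one random, $z_c$ has a density bounded by $C\eps^{d/2}$. Also $|\eta_c|\leq C(1+|\xi_c|+|z_c|)$. This proves (i).

For a free line, the density of $(z_c,\eta_c)$ is at most $C\eps^{d/2}\rho_1(\eta)$, and $v_c=(\eta_c-x-r_tz_c)/(1-t)$. If $|z_c|>R$ or $|v_c|>R$, then $R+|\eta_c|\leq C(1+|z_c|+|\eta_c|)^2/R$, which gives the required bound. If $|v_c-v|<1/R$, then for given $z_c$ the point $\eta_c$ lies in a ball of $\nu$-measure at most $CR^{-d}$. By the Cauchy--Schwarz inequality, this case contributes at most $C\eps^{d/2}(R^{1-d}+R^{-d/2})$. Since $d\geq2$, we get (ii).

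On the ball in (iii), the normalized weight $\pi_c$ of the line $c$ in \eqref{bn} is at most $C_A\e^{-|z_c|^2/4}$. The deletion changes $(1-t)b^n_t$ by $\sum_{c\in\cF}\pi_c(\eta_c-\bar\eta)$, where $\bar\eta$ is the weighted mean of the remaining endpoints. As $|\bar\eta|\leq AR$, (iii) follows.
\end{proof}

\begin{proposition}\label{Pr23}
Let $t=t_n$ converge in $(0,1)$, and use the representation \eqref{root}.
\begin{enumerate}[(i)]
\item If $\kappa_n\to0$, then $b^n_t(X^n_t)-v_a\to0$ in probability. With probability tending to one, $\ell_a$ is the line nearest to $X^n_t$ at time $t$.
\item If $\kappa_n\to\infty$, then $b^n_t(X^n_t)-b_t(X^n_t)\to0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
We condition on $a,\xi_a,\eta_a$ and $Z$. By Lemma \ref{Le22}(i), $\sum_{c\neq a}g^1_c(t,\ell_a(t))$ has mean $O(\kappa_n)$. Together with Lemma \ref{Le22}(iii), this proves (i).

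For (ii), let $H_c:=r_t^{-d}\phi((X^n_t-\ell_c(t))/r_t)\,(1,\eta_c)\in\mR^{1+d}$. The root and the half-free lines contribute $O(\kappa_n^{-1}+D_n/n)$ to $n^{-1}\sum_cH_c$ in $L^1$. For a free line,
\[
\mE H_c=(1-t)^{-d}\iint\phi(z)\,\rho_0\Big(\frac{X^n_t+r_tz-ty}{1-t}\Big)\,(1,y)\,\rho_1(y)\,\dif y\dif z.
\]
By dominated convergence, the term $r_tz$ can be dropped at the cost of an error $o(1)$. Moreover $\mE|H_c|^2\leq C\eps^{-d/2}$, and the conditional means of $|H_c|$ given $\xi_c$ and given $\eta_c$ are at most $C(1+|\xi_c|)$ and $C(1+|\eta_c|)$. Hence the contribution of the free lines has variance $O(\kappa_n^{-1}+D_n/n)$. Taking the ratio and comparing with \eqref{b} proves (ii).
\end{proof}

\section{Scattering of Two Tubes and the Limit Dynamics}\label{Sec3}

In this section we derive rule \eqref{rule} and construct the processes that appear when $\kappa_n\to0$.

\subsection{The Two-Body Problem}
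Fix a pair $a$ and put $Z_t:=(X^n_t-\ell_a(t))/r_t$ and $z_c:=z_c(t,\ell_a(t))$. It\^o's formula gives
\begin{equation}\label{Zeq}
\dif Z_t=-\frac{Z_t\dif t}{2t(1-t)}+\frac{\dif W_t}{\sqrt{t(1-t)}}+\sum_{c\neq a}\pi_c(t,Z_t)\,k_c(t)\,\dif t,
\end{equation}
where
\[
\pi_c(t,z):=\frac{\phi(z-z_c)}{\sum_{c'}\phi(z-z_{c'})},\qquad
k_c:=\frac{\eta_c-\eta_a}{(1-t)r_t}=\frac{v_c-v_a}{r_t}+\frac{z_c}{1-t}.
\]
We call the sum in \eqref{Zeq} the \emph{interaction field}. It is equal to $r_t^{-1}[b^n_t(x)-(\eta_a-x)/(1-t)]$ at $x=\ell_a(t)+r_tZ_t$, so Lemma \ref{Le22}(iii) applies to it with an extra factor $C\eps^{-1/2}$.

Suppose that $\ell_c$ is closest to $\ell_a$ at time $t_c$, and write $\ell_c(t_c)-\ell_a(t_c)=r_{t_c}q$. Let $e$ be the direction of $v_c-v_a$. In the fast time $\sigma:=|v_c-v_a|(t-t_c)/r_{t_c}$ we have
\begin{equation}\label{fast}
z_c=(q+\sigma e)\,r_{t_c}/r_t,\qquad k_c\dif t=(e+o(1))\dif\sigma
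\end{equation}
for bounded $\sigma$. The first two terms of \eqref{Zeq} vanish on this time scale. If no other line is present, we are left with
\begin{equation}\label{two}
\frac{\dif z}{\dif\sigma}=H(\sigma,z):=\frac{\phi(z-q-\sigma e)}{\phi(z)+\phi(z-q-\sigma e)}\,e.
\end{equation}

\begin{lemma}\label{Le31}
Let $z^L$ solve \eqref{two} with $z^L(-L)=z$, and let $z'$ be given by \eqref{rule}. As $L\to\infty$, we have $z^L(L)\to z'$ for a deflection and $z^L(L)-q-Le\to z'$ for a switch. Both limits are locally uniform in $z$ on the corresponding open sets.
\end{lemma}

\begin{proof}
The component $z_\perp$ and the number $\alpha$ are constant along the motion, and $\dot\zeta=\alpha\phi(\zeta-\sigma)/(\phi(\zeta)+\alpha\phi(\zeta-\sigma))$. Hence $\Psi(\zeta(\sigma))+\alpha\Psi(\zeta(\sigma)-\sigma)$ is constant. Its value is $\Psi(\zeta)+\alpha\Psi(\zeta+L)$, which tends to $\Psi(\zeta)$. The strictly decreasing function $x\mapsto\Psi(x)+\alpha\Psi(x-L)$ equals $\Psi(x)+\alpha+o(1)$ for bounded $x$, and $\alpha\Psi(x-L)+o(1)$ for bounded $x-L$. Solving for $x$ gives the two cases.
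\end{proof}

Let $\chi:\mR^d\to[0,1]$ be smooth, equal to $1$ on $\{|z|\leq A\}$ and to $0$ on $\{|z|\geq A+1\}$. Then $|\chi H|+|\nabla_z(\chi H)|\leq C_A\e^{-(|q|^2+\sigma^2)/5}$. The flow of $\chi H$ from $\sigma=-\infty$ to $\sigma=\infty$ thus defines a map $J_{e,q}$ with
\begin{equation}\label{J}
\|J_{e,q}-\mathrm{id}\|_{C^1}\leq C_A\e^{-|q|^2/5}.
\end{equation}
The motion is monotone in the direction $e$. So for $|z|<A$, we have $|J_{e,q}(z)|<A$ exactly when the encounter is a deflection with $|z'|<A$, and then $J_{e,q}(z)=z'$.

We shall also need two Gaussian averages. For $z\sim N(0,\mathbb I_d)$, the variable $\Psi(\zeta)$ is uniform on $(0,1)$ and independent of $\alpha$. Therefore
\begin{equation}\label{cross}
\mP(\text{switch})=\mE(1\wedge\alpha)=2\Psi(|q|/2).
\end{equation}
For $\alpha<1$, the Cauchy--Schwarz inequality gives
\[
\int_\alpha^1[\Psi^{-1}(u-\alpha)-\Psi^{-1}(u)]\dif u=\int_0^\alpha\Psi^{-1}(u)\dif u-\int_{1-\alpha}^1\Psi^{-1}(u)\dif u\leq2\sqrt\alpha.
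\]
Consequently,
\begin{equation}\label{defl}
\mE[|z'-z|;\ \text{deflection}]\leq2\,\mE\sqrt\alpha=2\e^{-|q|^2/8}.
\end{equation}

\subsection{The Minimal Process}
Fix $t_0\in(0,1)$ and $S>0$, and write $t=t_0+hs$ with $s\in[0,S]$. We treat two scalings together:
\begin{enumerate}
\item[(I)] $\lambda_n\to\lambda<\infty$, $h=1$ and $t_0+S<1$;
\item[(II)] $\lambda_n\to\infty$, $\kappa_n\to0$ and $h=1/\lambda_n$.
\end{enumerate}
In both cases $\kappa_n\to0$ and $\sqrt\eps/h\to0$. Put
\[
\bar h:=\lim h,\qquad\Lambda:=\lim h\lambda_n,\qquad\bar t:=t_0+\bar hs.
\]
In scaling (I), the limit dynamics is given by \eqref{rule}--\eqref{rate}, with time shifted by $t_0$. In scaling (II), the time $\bar t$ and the position $X$ are constant, the motion \eqref{OU} is absent, and $\lambda$ is replaced by $\Lambda=1$. We index both processes by $s$.

The construction is as follows. Given the initial state $(x,v,z)$, draw a Poisson process of encounters $(s,w,q)$ with intensity
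\begin{equation}\label{int}
\Lambda\,(\bar t(1-\bar t))^{(d-1)/2}\,|w-v|\,f_{\bar t}(x+\bar hsv,w)\,\dif s\,\dif w\,\dif q.
\end{equation}
By {\bf(H1)}, the sum of $\e^{-|q|^2/5}$ over its points has finite mean. By \eqref{J}, Picard iteration and Gronwall's inequality, there is a unique path that follows the continuous motion and jumps by $J_{e,q}$ at every point. Up to its exit from $\{|z|<A\}$, this path obeys \eqref{rule}. If the exit occurs at an encounter, we apply \eqref{rule} there. The equality $\alpha=\Psi(\zeta)$ a.s.\ never occurs, since it confines $q$ to a null set. Letting $A\to\infty$ defines the process up to its first switch. At that time we restart along the new line with an independent Poisson process.

This gives a Markov process up to an explosion time $\tau_\infty$, at which the switches accumulate or $Z$ becomes unbounded. We start it from the density $f_{t_0}(x,v)\phi(z)$ and put
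\[
\Gamma_s:=\Big(X_s,V_s,Z_s,\int_0^sV_{s'}\dif s'\Big).
\]

\section{The Boltzmann--Grad Limit}\label{Sec4}

In this section we work in scaling (I) or (II). Let $c(t)$ be the line nearest to $X^n_t$ at time $t=t_0+hs$, and put
\[
\Gamma^n_s:=\Big(X^n_t,\ v_{c(t)},\ \frac{X^n_t-\ell_{c(t)}(t)}{r_t},\ \frac{X^n_t-X^n_{t_0}}h\Big).
\]

\begin{theorem}\label{ThBG}
In both scalings the minimal process does not explode, $(X_s,V_s,Z_s)$ has the density $f_{\bar t}(x,v)\phi(z)$, and the finite-dimensional distributions of $\Gamma^n$ converge to those of $\Gamma$. In scaling (I), two copies of $\Gamma^n$ that are conditionally independent given the data converge jointly, in the same sense, to two independent copies of $\Gamma$.
\end{theorem}

We first condition on a sequence of lines that the solution is to follow, and then sum over all such sequences.

\subsection{Planted Chains}
Let $\ell$ be a line with velocity $v$. A line $\ell'$ with velocity $w\neq v$ has \emph{coordinates} $(s,w,q)$ relative to $\ell$ if it is closest to $\ell$ at the time $t=t_0+hs$ and $\ell'(t)-\ell(t)=r_tq$. Then $\ell'(0)-\ell(0)=r_tq-t(w-v)$. For fixed $w$, this change of variables has Jacobian $r_t^{d-1}|w-v|$ in $(t,q)$. Therefore
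\begin{equation}\label{Jac}
n\,(\mu\otimes\nu)(\dif\ell')=h\lambda_n\,(t(1-t))^{(d-1)/2}\,|w-v|\,f_t(\ell(t)+r_tq,w)\,\dif s\,\dif w\,\dif q.
\end{equation}
If $\ell$ converges, this density converges locally uniformly to that of \eqref{int}.

A \emph{chain} of length $k\geq0$ is a list
\[
\bc=\big(x_0,v_0,z_0;\ (s_m,v_m,q_m)_{1\leq m\leq k}\big),
\]
where $0=:s_0<s_1<\dots<s_k<s_{k+1}:=S$ and $q_m\perp\Delta_m:=v_m-v_{m-1}\neq0$. Put $t_m:=t_0+hs_m$. Let $\ell_0(t):=x_0+(t-t_0)v_0$, and let $\ell_m$ have the coordinates $(s_m,v_m,q_m)$ relative to $\ell_{m-1}$. We call these lines \emph{planted}. They converge as $n\to\infty$.

For each $n$, choose arbitrary disjoint pairs $a_0,\dots,a_k\in\cE_n$ and freeze them so that $\ell_{a_m}=\ell_m$. Start \eqref{SDE} at time $t_0$ from $x_0+r_{t_0}z_0$, and denote the resulting expectation by $\mE^\bc$. Let $\Pi^n_m$ be the point process of the coordinates of the free lines relative to $\ell_m$, with $s$ in a small open neighborhood of $[0,S]$.

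\begin{lemma}\label{Le42}
For almost every chain the following hold.
\begin{enumerate}[(i)]
\item There is $\delta>0$ such that, for large $n$ and each $m$, every frozen line other than $\ell_{m-1},\ell_m,\ell_{m+1}$ stays at distance at least $\delta h$ from $\ell_m$ for $s\in[0,S]$.
\item $(\Pi^n_0,\dots,\Pi^n_k)$ converges in law, in the vague topology, to independent Poisson processes $(\Pi_0,\dots,\Pi_k)$. The intensity of $\Pi_m$ is \eqref{int} along the limit of $\ell_m$.
\end{enumerate}
In scaling (I), the same is true for almost every couple of chains planted simultaneously.
\end{lemma}

\begin{proof}
(i) For $l<m$ we have
\begin{equation}\label{diff}
(\ell_m(t)-\ell_l(t))/h\to\sum_{l<i\leq m}(s-s_i)\Delta_i.
\end{equation}
If $m-l\geq2$, the vectors $\sum\Delta_i$ and $\sum s_i\Delta_i$ are linearly independent for almost every chain, because $d\geq2$. The limit then never vanishes.

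Any frozen line that is not planted joins $\ell_l(0)$ to $\ell_{l'}(1)$ with $l\neq l'$. In scaling (II), its position at time $t_0$ tends to $x_0+t_0(1-t_0)(v_{l'}-v_l)$, which differs from $x_0$. In scaling (I), its displacement from $\ell_m$ tends to $(1-t)U+tU'$, where $U$ and $U'$ are the limits of $\ell_l(0)-\ell_m(0)$ and $\ell_{l'}(1)-\ell_m(1)$. The vector $U$ is a combination, with nonzero coefficients, of the $\Delta_i$ between the lines $m$ and $l$. The same holds for $U'$ with $l'$ in place of $l$, and the two sets of indices differ. Hence, for almost every chain, either exactly one of $U,U'$ is zero or they are linearly independent. In both cases the displacement does not vanish on $(0,1)$.

(ii) Let $\psi_m\geq0$ be continuous with compact support in the space of coordinates, so that $w-v_m$ is bounded away from $0$ on the support. Let $\psi^n(\ell')$ be the sum over $m$ of $\psi_m$ evaluated at the coordinates of $\ell'$ relative to $\ell_m$. A line $c$ with $\psi^n(\ell_c)>0$ has bounded endpoints, and it stays within $C\sqrt\eps$ of some $\ell_m$ for a time $\sqrt\eps$. Thus
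\[
\1_{\{\psi^n(\ell_c)>0\}}\leq C\eps^{-1/2}\sum_m\int g_c^1(t,\ell_m(t))\dif t,
\]
where the integral is over an interval of length $O(h)$. By Lemma \ref{Le22}(i), the probability of this event given either endpoint is at most $Ch\eps^{(d-1)/2}\leq C/n$. So Lemma \ref{LeP} applies.

It remains to check that the lines which contribute to two terms of $\psi^n$ have measure $o(1/n)$. The limit in \eqref{diff} vanishes for at most one $s$. At any other $s$, it is not parallel to $w-v_l$ for almost every $w$. The line with coordinates $(s,w,q)$ relative to $\ell_m$ then misses $\ell_l$ by a distance of order $h\gg\sqrt\eps$. Dominated convergence in \eqref{Jac} gives the claim. The joint Laplace functionals therefore converge to the product of the Poisson ones.

For two chains, parametrize each by the two endpoints of its first line and by its $(s_i,\Delta_i,q_i)$. Suppose that $l$ does not belong to the chain of $m$. Then $U$ contains the starting point of the other chain as a summand, and $U'$ does not depend on that point. The case of $l'$ is symmetric. The same alternative for $U,U'$ follows, including when $l=l'$. The proof of (ii) is unchanged.
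\end{proof}

Run the limit dynamics from $(x_0,v_0,z_0)$, using the points of $\Pi_m$ during $(s_m,s_{m+1})$ and the encounter $(v_m,q_m)$ at time $s_m$. Let $G_\bc$ be the event that there is no explosion on $[0,S]$, that the $k$ prescribed encounters are switches, and that all the others are deflections. Fix a finite set $\cG\subset[0,S]$. Let $G^n_\bc$ be the event that, for each $m$, the nearest line is $\ell_m$ at all times $s\in\cG\cap[s_m,s_{m+1}]$.

\begin{lemma}\label{Le43}
Let $F\geq0$ be a bounded continuous function of the values of a path at the times in $\cG$. For almost every chain,
\[
\liminf_{n\to\infty}\mE^\bc[F(\Gamma^n);G^n_\bc]\geq\mE[F(\Gamma);G_\bc].
\]
\end{lemma}

\begin{proof}
We may assume that Lemma \ref{Le42} applies and that $s_1,\dots,s_k\notin\cG$. By Skorokhod's theorem, we realize the data so that $\Pi^n_m\to\Pi_m$ a.s. We use the same independent Brownian motion $(W_{t_0+hs}-W_{t_0})/\sqrt h$ for all $n$. Since the noise is additive, all equations below are solved path by path.

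Fix $A$ and put $G:=G_\bc\cap\{\sup_s|Z_s|<A\}$. Let $\theta_m:=Lr_{t_m}/|\Delta_m|$ for $1\leq m\leq k$, let $\theta_0=\theta_{k+1}=0$, and put
\[
I_m:=[t_m+\theta_m,\ t_{m+1}-\theta_{m+1}],\qquad Z^{n,m}_t:=(X^n_t-\ell_m(t))/r_t.
\]
Call a quantity \emph{negligible} if it tends to $0$ in probability on $G$ when $n\to\infty$ and then $L\to\infty$. We show by induction that $Z^{n,m}_{t_m+\theta_m}-Z_{s_m}$ is negligible. For $m=0$ it is zero.

\smallskip\noindent{\sf Step 1: Motion along $\ell_m$.}
Consider \eqref{Zeq} on $I_m$ with $a=a_m$, and multiply the interaction field by the cutoff $\chi$. Let $\widehat Z^n$ be the solution that starts from $Z^{n,m}_{t_m+\theta_m}$. Call a free line \emph{near} if it gives a point of $\Pi^n_m$ with $s$ in a fixed compact neighborhood of $[0,S]$ and with
\[
|w|\leq R,\qquad|w-v_m|\geq1/R,\qquad|q|\leq2R.
\]
Let $Z^{n,R}$ solve the same cut-off equation with only $\ell_m$ and the near lines retained, starting from $Z_{s_m}$.

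We first bound the difference between the two interaction fields by Lemma \ref{Le22}(iii). For large $n$, each deleted free line satisfies one of the conditions in Lemma \ref{Le22}(ii) at every time of $I_m$. These lines contribute, to the time integral of the supremum norm of the difference, an amount with mean at most
\[
C_A\eps^{-1/2}\,h\,n\eps^{d/2}/R\leq C_A/R.
\]
The half-free lines contribute $O(RD_n/n)$ in mean. The lines $\ell_{m\pm1}$ contribute at most $C_{A,R}\e^{-L^2/C}$, by \eqref{fast}. The other frozen lines contribute $o(1)$, by Lemma \ref{Le42}(i) and $h/\sqrt\eps\to\infty$.

Next we bound the Lipschitz constant of the retained field. The near lines are finitely many, and their times converge to distinct limits. So at any time, all but at most one of them have $|z_c|\to\infty$. Since $\nabla\pi_c=\pi_c(z_c-\sum_{c'}\pi_{c'}z_{c'})$, the Lipschitz constant is at most $C_A\sum_{c\text{ near}}|k_c|\e^{-|z_c|^2/5}$ for large $n$. By \eqref{fast} and dominated convergence, the upper limit of its time integral is at most
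\[
C_A\sum_{(s,w,q)\in\Pi_m}\e^{-|q|^2/5}.
\]
This is a.s.\ finite and independent of $R$ and $L$. Gronwall's inequality and the induction hypothesis now show that $\sup_{I_m}|\widehat Z^n-Z^{n,R}|\to0$ in probability on $G$, when $n$, $L$ and $R$ tend to infinity in this order.

For fixed $R$, each near line acts during a time $O(\sqrt\eps)=o(h)$, up to a Gaussian tail in $\sigma$. By \eqref{fast}, its action converges to the map $J_{e,q}$. Between these times only the continuous motion remains. Let $Z^R$ be the cut-off limit dynamics driven by the near points of $\Pi_m$. Then $Z^{n,R}$ converges to $Z^R$ at the times of $\cG$ in $I_m$ and at the right end of $I_m$. Throughout $I_m$, it stays within $o(1)$ of the union of the segments $[Z^R_{s-},Z^R_s]$. Finally, \eqref{J} and Gronwall's inequality show that $Z^R$ converges uniformly, as $R\to\infty$, to the cut-off dynamics driven by all of $\Pi_m$. On $G$ this is $Z$.

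It follows that $\widehat Z^n$ stays in $\{|z|<A\}$, except on a subset of $G$ of vanishing probability. It then equals $Z^{n,m}$. Hence $Z^{n,m}-Z$ is negligible at the times of $\cG$ in $I_m$, and so is $Z^{n,m}_{t_{m+1}-\theta_{m+1}}-Z_{s_{m+1}-}$.

\smallskip\noindent{\sf Step 2: The switch.}
Let $m<k$. The window $|t-t_{m+1}|\leq\theta_{m+1}$ corresponds to $|\sigma|\leq L$ and has length $O(L\sqrt\eps)$. Delete all lines except $\ell_m$ and $\ell_{m+1}$. On $\{|z|\leq A+2L+1\}$, this changes the time integral of the interaction field by an amount with mean at most $C_{A,L}\kappa_n+o(1)$. So, for fixed $L$, the motion of $Z^{n,m}$ across the window is given by \eqref{two} up to an error that tends to $0$ in probability. At the end of the window,
\[
Z^{n,m+1}=Z^{n,m}-q_{m+1}-Le+o(1).
\]
On $G$, the point $Z_{s_{m+1}-}$ lies in the open set where the encounter is a switch. Lemma \ref{Le31} completes the induction.

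\smallskip\noindent{\sf Step 3: Conclusion.}
At a fixed time $s\in\cG\cap[s_m,s_{m+1}]$, the probability that another line is within $2Ar_t$ of $\ell_m$ is $O(\kappa_n)$ for large $n$. Hence $\mP(G\setminus G^n_\bc)\to0$. Since $\sqrt\eps/h\to0$, the first and last components of $\Gamma^n_s$ converge too. Thus $\Gamma^n_s\to\Gamma_s$ in probability on $G$ for all $s\in\cG$. We conclude by letting $A\to\infty$.
\end{proof}

\subsection{Summation over Chains}
\begin{proof}[Proof of Theorem \ref{ThBG}]
Let $M_k$ be the measure on chains of length $k$ given by $f_{t_0}(x_0,v_0)\phi(z_0)\dif x_0\dif v_0\dif z_0$ times the $k$ intensities \eqref{int}, where the $m$-th intensity is taken along the limit of $\ell_{m-1}$. Applying Mecke's formula \eqref{Mecke} at the successive switches gives
\begin{equation}\label{series}
\mE[F(\Gamma);\tau_\infty>S]=\sum_{k\geq0}\int\mE[F(\Gamma);G_\bc]\,M_k(\dif\bc).
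\end{equation}

Let $F$ be as in Lemma \ref{Le43}, and enlarge $\cG$ so that it contains $0$ and $S$. Use \eqref{root} at time $t_0$. For a sequence $\mathbf a=(a_0,\dots,a_k)$ of disjoint pairs, let $E_{\mathbf a}$ be the event that the root is $a_0$ and that the nearest lines at the times of $\cG$, listed without consecutive repetitions, are $a_0,\dots,a_k$. These events are disjoint. By {\bf(H2)}, there are $(1-o(1))n^{k+1}$ such sequences for each $k$.

For each $n$ and $k$, choose the sequence that minimizes $\mE[F(\Gamma^n);E_{\mathbf a}]$. The root is $a_0$ with probability $1/n$. Condition on the lines $a_0,\dots,a_k$ and on the Gaussian vector in \eqref{root}, and change variables $k$ times by \eqref{Jac}. This absorbs the factor $n^{k+1}$. If every interval $[s_m,s_{m+1}]$ meets $\cG$, then $G^n_\bc$ implies $E_{\mathbf a}$. By Fatou's lemma and Lemma \ref{Le43}, $\liminf\mE F(\Gamma^n)$ is at least the right side of \eqref{series} restricted to such chains. Letting $\cG$ increase to a dense set, we obtain
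\begin{equation}\label{lower}
\liminf_{n\to\infty}\mE F(\Gamma^n)\geq\mE[F(\Gamma);\tau_\infty>S].
\end{equation}

By Proposition \ref{Pr23}(i), the first three components of $\Gamma^n_s$ converge in law to $f_{\bar t}\,\phi$. Apply \eqref{lower} with $s$ in place of $S$. It shows that the law of $(X_s,V_s,Z_s)$ on $\{\tau_\infty>s\}$ is dominated by $f_{\bar t}\,\phi$. Since $\int f_t(x,w)\dif w\leq2^dK$, we have
\begin{equation}\label{fin}
\iiint|v-w|f_t(x,v)f_t(x,w)\,\dif v\dif w\dif x\leq2^{d+1}K\,\mE|\eta-\xi|.
\end{equation}
By the compensation formula, \eqref{cross}, \eqref{defl} and \eqref{fin}, both the number of switches and the total size of the deflections before $\tau_\infty\wedge S$ have finite mean. Between switches, $Z$ solves a linear equation forced by these deflections, so it stays bounded. Hence there is no explosion.

The domination of the marginals is now an equality. Applying \eqref{lower} to $F$ and to $\sup F-F$ gives convergence of the finite-dimensional distributions.

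For two copies, we sum over couples of sequences whose pairs are all disjoint. By the last assertion of Lemma \ref{Le42}, the Poisson processes along the two chains are independent. The proof of Lemma \ref{Le43} applies to each copy, with its own Brownian motion. This gives \eqref{lower} for the couple, with two independent copies of $\Gamma$ on the right, and we conclude in the same way.
\end{proof}

\subsection{The Critical Regime}
\begin{proof}[Proof of Theorem \ref{Th2}]
(i) By Theorem \ref{ThBG} in scaling (I), the dynamics maps $f_{t_0}\phi$ to $f_t\phi$ for all $0<t_0<t<1$. Kolmogorov's extension theorem then gives the process on $(0,1)$. Formula \eqref{count} follows from the compensation formula and \eqref{cross}, and it is finite by \eqref{fin}.

(ii) Let $\widetilde X^n$ be a conditionally independent copy of $X^n$. By Theorem \ref{ThBG} and the tightness in Lemma \ref{Le21}, $(X^n,\widetilde X^n)$ converges in law to two independent copies of $X$. Hence the first two moments of $\mE[F(X^n)\mid\text{data}]$ converge to $\mE F(X)$ and $(\mE F(X))^2$.

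(iii) The marginals are $\mu$ and $\nu$ by continuity of the paths. Let $B\subset\mR^{2d}$ be a null set. If there is no switch, then
\[
(X_0,X_1)=(X_{1/2}-V_{1/2}/2,\ X_{1/2}+V_{1/2}/2).
\]
The right side has the law $\mu\otimes\nu$. This settles the case $\lambda=0$, and shows that paths without switches a.s.\ avoid $B$. On the other paths, $X_1=X_t+(1-t)w$, where $t$ and $w$ are the time and the new velocity of the last switch. By the compensation formula, the expected number of encounters with $(X_0,X_t+(1-t)w)\in B$ is zero. Indeed, \eqref{rate} has a density in $w$, and the section of $B$ at $X_0$ is a.s.\ null.
\end{proof}

\subsection{A Local Law of Large Numbers}\label{Sec44}
\begin{proposition}\label{Pr44}
In scaling (II), for every $t\in(0,1)$,
\begin{equation}\label{LLN}
\lim_{S\to\infty}\limsup_{n\to\infty}\mE\left[1\wedge\left|\frac{X^n_{t+Sh}-X^n_t}{Sh}-b_t(X^n_t)\right|\right]=0.
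\end{equation}
\end{proposition}

\begin{proof}
Take $t_0=t$. By Theorem \ref{ThBG}, $\vartheta_s:=(X_s,V_s,Z_s)$ is a stationary Markov process with $X_s=X_0$. It suffices to show that $S^{-1}\int_0^SV_s\dif s\to b_t(X_0)$. By the ergodic theorem for stationary Markov processes, this average converges in $L^1$ to $g(\vartheta_0)$, where $g(\vartheta_s)=g(\vartheta_0)$ a.s.\ for every $s$. Moreover,
\[
\mE[g(\vartheta_0)\mid X_0]=\mE[V_0\mid X_0]=b_t(X_0).
\]
We show that $g$ depends only on $x$.

By the compensation formula, a.s.\ $g(\vartheta_{s-})=g(\vartheta_0)$ at every encounter time $s<1$. On each of its two regions, the map $z\mapsto z'$ in \eqref{rule} is a diffeomorphism onto its image. So the mean measure of the points $(s,\vartheta_s)$, taken over the encounter times, is absolutely continuous. The stationary law has a positive density, so the Markov property gives $g(\vartheta_s)=g(\vartheta_1)$ a.s.\ at every encounter time $s<1$. Thus encounters do not change $g$. As $f_t>0$, this means that
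\[
g(x,v',z')=g(x,v,z)\quad\text{for Lebesgue-a.e. }(x,v,z,w,q).
\]

Fix $x,v,e,z_\perp$ outside a null set, and regard $g$ as a function of $u=\Psi(\zeta)\in(0,1)$. A deflection replaces $u$ by $u-\alpha$. The image of $\dif q$ under $q\mapsto\alpha=\exp((|z_\perp|^2-|q-z_\perp|^2)/2)$ is equivalent to Lebesgue measure on $(0,1)$. Hence the function of $u$ is a.e.\ constant. So $g(x,v,\cdot)$ is invariant under translations in almost every direction, and it is therefore constant. For every $v\neq w$, the switches form a set of positive measure in $(z,q)$. It follows that $g$ does not depend on $v$ either.
\end{proof}

\section{A Tracer in an Ideal Gas}\label{Sec5}

In this section we treat the regime $\kappa_n\to\kappa\in(0,\infty)$. The solution now feels several tubes at all times, so there are no isolated collisions. The Brownian noise also disappears on the scale of a tube. The local limit is a deterministic motion in a random environment.

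\subsection{The Law of Large Numbers}
Let $p>0$ be a function on $\mR^d$ with $\int(1+|v|^2)p(v)\dif v<\infty$. Let $\omega$ be a Poisson process of points $(q,v)\in\mR^d\times\mR^d$ with intensity $\dif q\,p(v)\dif v$. In this subsection $\mP$ denotes its law. Define
\[
\varrho(s,y):=\sum_{(q,v)\in\omega}\phi(y-q-sv),\qquad
u(s,y):=\frac1{\varrho(s,y)}\sum_{(q,v)\in\omega}v\,\phi(y-q-sv).
\]
The supremum of $\phi(y-q-sv)$ over $(s,y)$ in a compact set has an integral in $q$ of order $1+|v|$, and the same holds for the derivatives of $\phi$. Hence, almost surely, $\varrho$ is positive and $C^1$, the fields $u$ and $\nabla u$ are continuous, and $\partial_s\varrho+\mathrm{div}(\varrho u)=0$. By Liouville's theorem, the local flow of $u$ transports the measures $m_s(\dif y):=\varrho(s,y)\dif y$.

Let $Y_s(y)$ solve $\dot Y_s=u(s,Y_s)$ with $Y_0=y$. Let $\mQ$ be the probability measure with density $\varrho(0,0)/\int p$ with respect to $\mP$. It is equivalent to $\mP$.

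\begin{theorem}\label{Thgas}
Almost surely, $Y_s(0)$ exists for all $s\in\mR$, and
\[
\lim_{s\to\pm\infty}\frac{Y_s(0)}s=\bar v:=\frac{\int vp(v)\dif v}{\int p(v)\dif v}.
\]
\end{theorem}

We first show that asymptotic velocities exist. Put
\[
N_s(y):=\sup_{|y'-Y_s(y)|\leq1}\Big[|\nabla u|+(1+|u|)(1+1/\varrho)\Big](s,y').
\]
Call a configuration \emph{regular} if its fields have the smoothness stated above and, for a.e.\ $y$:
\begin{itemize}
\item the trajectory $Y_s(y)$ is global;
\item $Y_s(y)/s$ has one and the same limit $V(y)$ as $s\to\infty$ and as $s\to-\infty$;
\item $\sup_{s\geq0}(1+s)^{-1}\int_{-s}^sN_{s'}(y)\dif s'<\infty$.
\end{itemize}

\begin{lemma}\label{Le52}
The three properties hold a.s.\ at $y=0$, and $\mE_\mQ V(0)=\bar v$. Almost every configuration is regular.
\end{lemma}

\begin{proof}
Let $\omega^{s,y}$ be the image of $\omega$ under $(q,v)\mapsto(q+sv-y,v)$. It has the law $\mP$. For measurable $F\geq0$, consider the image under $y\mapsto(y,Y_s(y))$ of the measure $F(\omega^{s,Y_s(y)})m_0(\dif y)$, restricted to the trajectories that exist up to time $s$. Its mean is invariant under diagonal translations. So it gives the same mass to $[0,1)^d\times\mR^d$ and to $\mR^d\times[0,1)^d$. By Liouville's theorem this yields
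\[
\mE_\mQ[F(\omega^{s,Y_s(0)});\ Y_s(0)\text{ exists}]\leq\mE_\mQ F.
\]
Taking $F=|u(0,0)|$, which is $\mQ$-integrable, we see that the trajectory has finite length on bounded time intervals. It is therefore global. The inequality then becomes an equality, so $\omega\mapsto\omega^{s,Y_s(0)}$ is a flow that preserves $\mQ$.

By Birkhoff's theorem, the forward and backward time averages of $u(0,0)$ along this flow converge to the same conditional expectation. Its mean is $\mE_\mQ u(0,0)=\bar v$. The third property follows in the same way once we show that $\mE_\mQ N_0(0)<\infty$.

Let $D:=\min_\omega|q|$ and
\[
\Sigma:=\sum_\omega(1+|q|)\e^{-|q|},\qquad\Sigma':=\sum_\omega|v|(1+|q|)\e^{-|q|}.
\]
For $|y|\leq1$ we have $\varrho(0,y)\geq(2\pi)^{-d/2}\e^{-(D+1)^2/2}$. It follows that
\[
\frac{\phi(y-q)}{\varrho(0,y)}\leq\e^{-(|q|-D-2)_+^2/2}\leq C\e^{D-|q|},\qquad\frac{\varrho(0,0)}{\varrho(0,y)}\leq C\e^{2D}\Sigma.
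\]
The matrix $\nabla u(0,y)$ is the covariance of $v$ and $q$ under the weights $\phi(y-q)/\varrho(0,y)$. Hence
\[
\varrho(0,0)N_0(0)\leq C\e^{3D}(1+\Sigma)^2(1+\Sigma').
\]
Here $\Sigma'\in L^2(\mP)$ and $\Sigma$ has all moments. So does $\e^D$, since $\mP(D>x)=\e^{-x^d/C}$ and $d\geq2$. This proves the integrability. Regularity follows from translation invariance and Fubini's theorem.
\end{proof}

We next add a very fast particle to the gas. It crosses a bounded region before the other particles have moved, and it pushes the tracers forward by an explicit amount. For a unit vector $e$ and $q\in\mR^d$, define $\mathsf S(y):=y+xe$, where $x>0$ solves
\begin{equation}\label{shift}
\int_0^x\varrho(0,y+x'e)\dif x'=\phi_{d-1}((y-q)_\perp).
\end{equation}
The subscript denotes the projection onto $e^\perp$. On each line parallel to $e$, the map $\mathsf S$ is a translation in the mass coordinate. It is defined on an open set, it is a diffeomorphism onto its image, and it preserves $m_0$.

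\begin{lemma}\label{Le53}
Suppose that $\omega$ is regular and that $\omega+\delta_{(q',w)}$ is regular for Lebesgue-a.e.\ $(q',w)$. Then for all $e$ and $q$, we have $V\circ\mathsf S=V$ a.e.\ on the domain of $\mathsf S$.
\end{lemma}

\begin{proof}
Suppose not. Then there are disjoint closed balls $O,O'$ and a compact set $A$ of positive measure in the domain of $\mathsf S$ such that $V\in O$ on $A$ and $V\in O'$ on $B:=\mathsf S(A)$. After shrinking $A$, we may assume by Egorov's theorem that $Y_{\pm T}(y)/(\pm T)\to V(y)$ uniformly on $A\cup B$ along the integers. We may also assume that
\begin{equation}\label{M}
\int_{-s}^sN_{s'}(y)\dif s'\leq M(1+s)\qquad\text{for }s\geq0,\ y\in A\cup B.
\end{equation}
Choose a bounded open neighborhood $B'$ of $B$ with $m_0(B')<\frac32m_0(B)$.

Take a sequence of points $(q',w)$ such that $\widetilde\omega:=\omega+\delta_{(q',w)}$ is regular, $q'\to q$, $k:=|w|\to\infty$ and $w/k\to e$. Put $\tau:=k^{-1/2}$. Objects with a tilde refer to $\widetilde\omega$. Note that $\widetilde m_s\geq m_s$.

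\smallskip\noindent{\sf Step 1: The times $|s|\geq\tau$.}
Let $y\in B$ and $T\geq1$. Solve the equation of $\widetilde\omega$ backward from $\widetilde Y_T=Y_T(y)$. By \eqref{M}, $|Y_s(y)-y|\leq M(1+s)$. So for large $k$ and all $s\geq\tau$, the new particle is at distance at least $1+ks/2$ from $Y_s(y)$. Within distance $1$ of $Y_s(y)$ we thus have
\[
|\widetilde u-u|\leq\frac{|w-u|}\varrho\,\phi(\,\cdot-q'-sw)\leq kN_s(y)\,\e^{-k^2s^2/8}.
\]
As long as $|\widetilde Y-Y|\leq1$, Gronwall's inequality gives, for $\tau\leq s\leq T$,
\begin{align*}
|\widetilde Y_s-Y_s(y)|&\leq k\int_\tau^\infty N_{s'}(y)\exp\Big(\int_0^{s'}N_{s''}(y)\dif s''-\frac{k^2s'^2}8\Big)\dif s'\\
&\leq k\sum_{j\geq0}\e^{M(j+2)-k^2(j\vee\tau)^2/8}.
\end{align*}
Since $k^2\tau^2=k$, the last sum times $k$ tends to $0$. Hence $\widetilde Y$ exists on $[\tau,T]$, and $\widetilde Y_\tau\to y$ uniformly in $y\in B$ and in $T$. In the same way, for $y\in A$, the trajectory with $\widetilde Y_{-T}=Y_{-T}(y)$ satisfies $\widetilde Y_{-\tau}\to y$ uniformly in $y$ and $T$.

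\smallskip\noindent{\sf Step 2: The times $|s|\leq\tau$.}
In the time $\sigma=ks\in[-\sqrt k,\sqrt k]$, the velocity field is $k^{-1}\widetilde u(\sigma/k,y)$. Compare it with
\[
\widehat H(\sigma,y):=\frac{\phi(y-q-\sigma e)}{\varrho(0,y)+\phi(y-q-\sigma e)}\,e.
\]
On a compact set of $y$, the supremum of the difference has an integral over this interval that tends to $0$. Indeed, the flux of the original particles contributes $O(k^{-1}\sqrt k)$, and the rest tends to $0$ by dominated convergence. On compact sets, the supremum and the Lipschitz constant of $\widehat H(\sigma,\cdot)$ are integrable over $\mR$.

The trajectory of $\widehat H$ that starts from $y$ at $\sigma=-\infty$ has the form $y+x(\sigma)e$, where
\[
\int_0^{x(\sigma)}\varrho(0,y+x'e)\dif x'=\phi_{d-1}((y-q)_\perp)\,\Psi(\langle y-q,e\rangle+x(\sigma)-\sigma).
\]
This is checked by differentiation. The trajectory therefore runs along the segment from $y$ to $\mathsf S(y)$. By Step 1 and Gronwall's inequality, the trajectory with $\widetilde Y_{-T}=Y_{-T}(y)$ satisfies $\widetilde Y_\tau\to\mathsf S(y)$, uniformly in $y\in A$ and in $T$.

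\smallskip\noindent{\sf Step 3: Joining the past to the future.}
Let $A_T$ be the set $Y_{-T}(A)$ carried by the flow of $\widetilde\omega$ from time $-T$ to time $\tau$. Let $B_T$ be the set $Y_T(B)$ carried by the same flow from time $T$ back to time $\tau$. Since $\widetilde m_\tau(B')\to m_0(B')$, we can fix $(q',w)$ so far along the sequence that
\[
A_T\cup B_T\subset B'\ \text{ for all }T\geq1,\qquad\widetilde m_\tau(B')\leq\tfrac32m_0(B).
\]
By Liouville's theorem,
\[
\widetilde m_\tau(B_T)=\widetilde m_T(Y_T(B))\geq m_T(Y_T(B))=m_0(B).
\]
Likewise $\widetilde m_\tau(A_T)\geq m_0(A)=m_0(B)$. Hence $\widetilde m_\tau(A_T\cap B_T)\geq m_0(B)/2$ for every $T$.

These sets lie in $B'$, so the points that belong to $A_T\cap B_T$ for infinitely many integers $T$ form a set of positive measure. Their trajectories are global, and their positions at time $0$ also form a set of positive measure. Along a subsequence, $\widetilde Y_{-T}/(-T)$ approaches $O$ and $\widetilde Y_T/T$ approaches $O'$. This contradicts the regularity of $\widetilde\omega$.
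\end{proof}

\begin{proof}[Proof of Theorem \ref{Thgas}]
By Lemma \ref{Le52}, Mecke's formula \eqref{Mecke} and $p>0$, almost every $\omega$ satisfies the hypothesis of Lemma \ref{Le53}. Let $e$ be a coordinate direction, and let $q$ range over a countable dense set. On almost every line parallel to $e$, the function $V$ of the mass coordinate is invariant under the translations \eqref{shift}. Their lengths are dense in $(0,\phi_{d-1}(0))$, so $V$ is a.e.\ constant on the line.

This holds for all coordinate directions, so $V$ is a.e.\ constant on $\mR^d$. The constant is a translation invariant function of the Poisson process, and hence deterministic. By translation invariance it equals $V(0)$ a.s., and by Lemma \ref{Le52} it equals $\bar v$.
\end{proof}

\subsection{Local Convergence to the Ideal Gas}
\begin{proposition}\label{Pr54}
Let $\kappa_n\to\kappa\in(0,\infty)$ and $t\in(0,1)$. Then \eqref{LLN} holds with $h=\sqrt\eps$. Moreover, $b^n_t(X^n_t)-b_t(X^n_t)$ does not tend to $0$ in probability.
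\end{proposition}

\begin{proof}
Use \eqref{root}, and condition on the root, on $x:=\ell_a(t)$, on $v_a$ and on $Z$. Put $q_c:=(\ell_c(t)-X^n_t)/r_t$. The points $(q_c,v_c)$ of the free lines have the intensity $(1-o(1))nr_t^df_t(X^n_t+r_tq,v)$. It converges locally uniformly to
\[
p(v):=\kappa\,(t(1-t))^{d/2}f_t(x,v).
\]
Given either endpoint, $q_c$ lies in a fixed bounded set with probability $O(\eps^{d/2})=O(1/n)$. By Lemma \ref{LeP}, these points converge in law to the Poisson process with intensity $\dif q\,p(v)\dif v$. We may assume that the convergence is almost sure.

The root adds the point $(-Z,v_a)$. Given $x$, it has the density $\phi(q)p(v)/\int p$. By \eqref{Mecke}, the limit configuration including the root has the law $\mQ$ given $x$. Note that $\bar v=b_t(x)$.

The process $Y^n_s:=(X^n_{t+r_ts}-X^n_t)/r_t$ has the drift
\[
u^n(s,y):=b^n_{t+r_ts}(X^n_t+r_ty)
\]
and the diffusion coefficient $\sqrt{\eps/r_t}\to0$. Fix $A$ and $S'$. Retain only the root and the free lines with $|v_c|\leq R$ and $|q_c|\leq(2+S')R$. For large $n$, every deleted free line has $|v_c|>R$ or $|z_c(t+r_ts,X^n_t)|>R$ for all $s\in[0,S']$. By Lemma \ref{Le22}, the deletion changes $u^n(s,\cdot)$ on $\{|y|\leq A\}$ by an amount with mean at most $C_{A,S'}(R^{-1}+RD_n/n)$.

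As $n\to\infty$, the retained field converges locally uniformly to the corresponding truncation of $u$. That truncation converges locally uniformly to $u$ as $R\to\infty$. Hence, in probability,
\[
\int_0^{S'}\sup_{|y|\leq A}|u^n-u|(s,y)\dif s\to0,\qquad u^n(0,0)\to u(0,0).
\]
Since $u$ is locally Lipschitz in $y$ and $Y(0)$ is global, Gronwall's inequality gives $Y^n_{S'}\to Y_{S'}(0)$ in probability. For $S'=S/\sqrt{t(1-t)}$, the quotient in \eqref{LLN} equals $Y^n_{S'}/S'$. So \eqref{LLN} follows from Theorem \ref{Thgas}.

Finally, $u(0,0)$ is a weighted average in which $v_a$ has a positive weight. Given $x$, $Z$ and the Poisson process, $v_a$ has a density. Thus $u(0,0)\neq b_t(x)$ a.s.
\end{proof}

\section{Convergence to the Transport Map}\label{Sec6}

In this section we combine the local results. The marginal law of $X^n$ is known at every time, so each local result can be applied afresh at every time. No control of the dependence between different time windows is needed.

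\begin{proof}[Proof of Theorem \ref{Th1}]
(a)$\Rightarrow$(b). By passing to subsequences, we may assume that $\kappa_n\to\kappa\in[0,\infty]$ and that $X^n$ converges in law to a continuous process $X$. If $\kappa=\infty$, put $U^{n,S}_t:=b^n_t(X^n_t)$. Otherwise put
\[
U^{n,S}_t:=\frac{X^n_{t+Sh}-X^n_t}{Sh},\qquad h:=\begin{cases}1/\lambda_n&\text{if }\kappa=0,\\ \sqrt\eps&\text{if }0<\kappa<\infty.\end{cases}
\]
By Propositions \ref{Pr23}(ii), \ref{Pr44} and \ref{Pr54}, for every $t\in(0,1)$,
\[
\lim_{S\to\infty}\limsup_{n\to\infty}\mE\big[1\wedge|U^{n,S}_t-b_t(X^n_t)|\big]=0.
\]

Fix $0<t_1<t_2<1$. By \eqref{L2} and $\eps/h\to0$, we have $\limsup_n\sup_{t\in[t_1,t_2]}\mE|U^{n,S}_t|^2\leq C$, with $C$ independent of $S\geq1$. The field $b$ is bounded on $[t_1,t_2]\times\{|x|\leq R\}$. Uniform integrability and dominated convergence therefore give
\[
\lim_{S\to\infty}\limsup_{n\to\infty}\mE\int_{t_1}^{t_2}|U^{n,S}_t-b_t(X^n_t)|\,\1_{\{|X^n_t|\leq R\}}\dif t=0.
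\]
For fixed $S$, we also have $\int_{t_1}^{t_2}U^{n,S}_t\dif t-(X^n_{t_2}-X^n_{t_1})\to0$ in probability. This follows from \eqref{SDE} if $\kappa=\infty$, and from tightness and $h\to0$ otherwise. Since $R$ is arbitrary,
\[
X^n_{t_2}-X^n_{t_1}-\int_{t_1}^{t_2}b_t(X^n_t)\dif t\to0\quad\text{in probability}.
\]
The left side is a continuous function of the path. Hence $X$ a.s.\ solves \eqref{ODE} on $(0,1)$, and by continuity on $[0,1)$. Uniqueness gives $X=T_\cdot(X_0)$.

Both $X^n_0$ and $X_0$ have the law $\mu$. Given $\delta>0$, choose a continuous map $T':\mR^d\to C([0,1];\mR^d)$ with $\mu(\|T-T'\|_\infty>\delta)<\delta$. By the portmanteau theorem,
\[
\limsup_n\mP(\|X^n-T'(X^n_0)\|_\infty\geq2\delta)\leq\delta.
\]
Hence $\|X^n-T_\cdot(X^n_0)\|_\infty\to0$ in probability. These variables are bounded in $L^2$ by Lemma \ref{Le21} and Fatou's lemma, so (b) follows.

(b)$\Rightarrow$(c). The limit is the law of $(\xi,T_1(\xi))$.

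(c)$\Rightarrow$(a). If (a) fails, then $\lambda_n\to\lambda<\infty$ along a subsequence. By Theorem \ref{Th2}, the law of $(X^n_0,X^n_1)$ converges along this subsequence to a measure with a density. Such a measure gives no mass to the graph of a measurable map.
\end{proof}\begin{proof}[Proof of Theorem \ref{Th3}]
The case $\kappa_n\to\infty$ is Proposition \ref{Pr23}(ii). If $\kappa_n\to0$, the stated limit follows from Proposition \ref{Pr23}(i). That limit has the density $f_t$, so its second component a.s.\ differs from $b_t$ evaluated at the first. If $\kappa_n$ does not tend to infinity, then some subsequence has a finite limit. Consistency fails along it, by the preceding observation if the limit is zero and by Proposition \ref{Pr54} otherwise.
\end{proof}

\section{Appendix}

We use Mecke's formula \cite[Theorem 4.1]{LP17}. If $\Pi$ is a Poisson process with $\sigma$-finite intensity $M$ and $F\geq0$ is measurable, then
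\begin{equation}\label{Mecke}
\mE\sum_{x\in\Pi}F(x,\Pi)=\int\mE F(x,\Pi+\delta_x)\,M(\dif x).
\end{equation}
The following lemma shows that shared samples do not affect our Poisson limits.

\begin{lemma}\label{LeP}
Let $\psi^n:\mR^d\times\mR^d\to[0,\infty)$ be measurable, and suppose that
\[
\sup_x\nu\{y:\psi^n(x,y)>0\}+\sup_y\mu\{x:\psi^n(x,y)>0\}\leq C/n.
\]
Then, under {\bf(H2)},
\[
\mE\exp\Big(-\sum_{c\text{ free}}\psi^n(\xi_c,\eta_c)\Big)-\exp\Big(-n\int(1-\e^{-\psi^n})\,\dif(\mu\otimes\nu)\Big)\to0.
\]
\end{lemma}

\begin{proof}
Given the data, let $I_c$ be independent Bernoulli variables with means $1-\e^{-\psi^n(\xi_c,\eta_c)}$, and let $I$ be their sum over the free lines. The first term in the statement is $\mP(I=0)$. Write $c\sim c'$ if the two pairs share a sample. Each $I_c$ is independent of $\{I_{c'}:c'\not\sim c\}$. The Chen--Stein bound \cite[Theorem 1]{AGG89} then states that
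\[
|\mP(I=0)-\e^{-\mE I}|\leq\sum_{c\sim c'}\mE I_c\,\mE I_{c'}+\sum_{c\sim c',\,c\neq c'}\mE[I_cI_{c'}].
\]
Each sum has at most $2nD_n$ terms. Conditioning on the common sample shows that each term is $O(n^{-2})$, so the right side is $O(D_n/n)$. Finally, there are $n-o(n)$ free lines, so $\mE I=n\int(1-\e^{-\psi^n})\dif(\mu\otimes\nu)+o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABV25} M.~S. Albergo, N.~M. Boffi and E. Vanden-Eijnden, Stochastic interpolants: a unifying framework for flows and diffusions. \textit{J. Mach. Learn. Res.}, \textbf{26} (2025), no.~209, 1--80.

\bibitem{AGS05} L. Ambrosio, N. Gigli and G. Savar\'e, \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{AGG89} R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen--Stein method. \textit{Ann. Probab.}, \textbf{17} (1989), 9--25.

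\bibitem{BBDM24} G. Biroli, T. Bonnaire, V. de Bortoli and M. M\'ezard, Dynamical regimes of diffusion models. \textit{Nat. Commun.}, \textbf{15} (2024).

\bibitem{BBS83} C. Boldrighini, L.~A. Bunimovich and Ya.~G. Sinai, On the Boltzmann equation for the Lorentz gas. \textit{J. Stat. Phys.}, \textbf{32} (1983), 477--501.

\bibitem{Ga72} G. Gallavotti, Rigorous theory of the Boltzmann equation in the Lorentz gas. Nota interna no.~358, Istituto di Fisica, Universit\`a di Roma, 1972.

\bibitem{Ha65} T.~E. Harris, Diffusion with ``collisions'' between particles. \textit{J. Appl. Probab.}, \textbf{2} (1965), 323--338.

\bibitem{Ho39} E. Hopf, Statistik der geod\"atischen Linien in Mannigfaltigkeiten negativer Kr\"ummung. \textit{Ber. Verh. S\"achs. Akad. Wiss. Leipzig}, \textbf{91} (1939), 261--304.

\bibitem{HBL26} T. H\"oppe, S. Bauer, Q. Liu, A. Dittadi and K. Neklyudov, The limits of closed-form couplings for few-step generation. arXiv:2611.21119.

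\bibitem{LP17} G. Last and M. Penrose, \textit{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LCB23} Y. Lipman, R.~T.~Q. Chen, H. Ben-Hamu, M. Nickel and M. Le, Flow matching for generative modeling. \textit{ICLR} (2023).

\bibitem{LGL23} X. Liu, C. Gong and Q. Liu, Flow straight and fast: learning to generate and transfer data with rectified flow. \textit{ICLR} (2023).

\bibitem{MKW25} G. Mena, A.~K. Kuchibhotla and L. Wasserman, Statistical properties of rectified flow. Preprint, 2025.

\bibitem{Pe23} S. Peluchetti, Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling. \textit{J. Mach. Learn. Res.}, \textbf{24} (2023).

\bibitem{RDBV25} T. Reu, S. Dromigny, M. Bronstein and F. Vargas, Gradient variance reveals failure modes in flow-based generative models. \textit{NeurIPS} (2025).

\bibitem{SDCD23} Y. Shi, V. De Bortoli, A. Campbell and A. Doucet, Diffusion Schr\"odinger bridge matching. \textit{NeurIPS}, \textbf{36} (2023), 62183--62223.

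\bibitem{SB78} B. Silverman and T. Brown, Short distances, flat triangles and Poisson limits. \textit{J. Appl. Probab.}, \textbf{15} (1978), 815--825.

\bibitem{Sp78} H. Spohn, The Lorentz process converges to a random flight process. \textit{Comm. Math. Phys.}, \textbf{60} (1978), 277--290.

\bibitem{TF26} Training-free Schr\"odinger bridge data generation: a convergence analysis. arXiv:2612.13033.

\bibitem{Tr16} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \textit{Electron. J. Probab.}, \textbf{21} (2016), no.~22.

\bibitem{Ve81} A.~Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations. \textit{Math. USSR-Sb.}, \textbf{39} (1981), 387--403.

\bibitem{Zh25} X. Zhang, Stochastic transport maps in diffusion models and sampling. arXiv:2503.20573.

\bibitem{Zi01} C.~L. Zirbel, Lagrangian observations of homogeneous random environments. \textit{Adv. in Appl. Probab.}, \textbf{33} (2001), 810--835.

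\end{thebibliography}

\end{document}
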